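\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hW}{\widehat W}
\newcommand{\hG}{\widehat G}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\tD}{\widetilde\Delta}
\newcommand{\tY}{\widetilde Y}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\col}{col}

\title{\bf A short proof of estimation consistency for joint association and classification analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint association and classification analysis (JACA) estimates sparse discriminant vectors from several views of the same subjects, while encouraging the views to agree. Zhang and Gaynanova bound its estimation error using concentration results for normal mixtures and a restricted eigenvalue condition for the random design. In this work, we give a shorter proof that needs neither. The optimality conditions of JACA bound its fitted values and its penalty in advance. Once the class labels are fixed, one elementary tail inequality controls the remaining randomness. The proof is self-contained apart from Chernoff's bound for the binomial distribution. It yields the original rate, allows the number of classes to grow, and removes the scaling condition between sparsity and sample size.
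\end{abstract}

\section{Introduction}

Genomic studies often record several types of measurements, or views, for each subject, along with a class label such as a cancer subtype. For such data, \citet{ZG} propose joint association and classification analysis (JACA). Its convex criterion has three parts: an optimal scoring loss for each view, a loss for the disagreement between each pair of views, and a group-lasso penalty. Their main result, Theorem~3, gives an estimation error bound of the kind known for the group lasso in linear regression, although no linear model holds.

The original proof treats JACA as a regression on an augmented random design, and bounds the error through a restricted eigenvalue of that design. To control this eigenvalue and the gradient of the loss, it imports three lemmas from \citet{G}. These concern the sub-gaussianity of normal mixtures, the empirical class scores, and the entries of the sample covariance matrix. The proof also needs a sub-gaussian bound for the fitted values, computed from the entries of an inverse matrix. A further lemma transfers the restricted eigenvalue from the population to the sample under a scaling condition.

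In this work, we replace these steps with two observations. The first is a maximum principle. Each view is regressed on a convex combination of the class scores and the fits from the other views, so no fit can be larger than the scores. This bounds the fitted values with no matrix calculation. It also bounds the penalty of the estimator, after which a crude comparison of sample and population covariance matrices is enough. The restricted eigenvalue of the sample never enters. The second observation is that, given the labels, the scores are constants and each view is normal. A single tail inequality then covers all the randomness in the measurements.

We thus obtain a short and elementary proof of the theorem. The same argument gives an explicit bound at every sample size, so the scaling condition can be dropped. It also avoids an intermediate claim of the original proof that fails as stated (Remark~\ref{r:gap}).

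Section~\ref{sec:method} recalls the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{sec:proofs} proves the results from three supporting lemmas, which are proved in Appendix~\ref{sec:lemmas}.

\subsection{Relation to prior work}

We know of no proof of the JACA bound other than the original one. The closest related work is \citet{G}, who treats a single view and requires a similar scaling condition when there are more than two classes. We follow these two papers in splitting the gradient into a score term and fitted-value terms. \citet{BLW} analyze single-view multi-class discriminant analysis with an entrywise lasso penalty, again through a restricted eigenvalue of the sample. Our basic inequality and cone condition are the usual ones \citep{BRT,LPTV}.

The covariance comparison in Lemma~\ref{l:cov} has the form obtained for normal designs by \citet{RWY}. We prove it by Maurey's empirical method \citep{Pisier}, as in the transfer principle of \citet{O}; see also \citet{RZ} and \citet{LM}. The idea of absorbing its remainder into the penalty through a bound on the $\ell_1$ norm appears in \citet{LW}, where that bound is imposed as a constraint. \citet{G} derives a norm bound for the penalized estimator and uses it for slow rates. Here the bound comes from the maximum principle and gives the fast rate. For bounded dimension, we adapt the way \citet{BLT} separate the tuning parameter from the confidence level.

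\subsection{Notation}

For a matrix $A$ with rows $a_j$, write $\|A\|_{1,2}=\sum_j\|a_j\|_2$ and $\|A\|_{\infty,2}=\max_j\|a_j\|_2$. The matrix $A_S$ is $A$ with the rows outside $S$ set to zero. The inner product is $\langle A,B\rangle=\Tr(A^\top B)$, with norm $\|A\|_F$. For a positive semidefinite $M$, put $\|A\|_M^2=\langle A,MA\rangle$. The block of rows of $A$ that belongs to view $d$ is $A_d$. Sums over $d$, and over $l\ne d$, range over the views $1,\dots,D$.

\section{Model and methodology}\label{sec:method}

\subsection{Discriminant analysis model and class scores}

The data are $n$ independent copies of $(x_1,\dots,x_D,y)$, with views $x_d\in\R^{p_d}$ and label $y\in\{1,\dots,K\}$, where $D,K\ge2$. Let $X_d\in\R^{n\times p_d}$ be the data matrix of view $d$, and put $p=\sum_dp_d$ and $m=K-1$. Let $\pi_k=\pr(y=k)>0$ and $\pi_{\min}=\min_k\pi_k$, so that $\pi_{\min}\le1/K$. The sample class proportions are $\hpi_k$.

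\begin{assumption}\label{a:normal}
Each view has mean zero and an invertible covariance matrix $\Sigma_d$. Given $y=k$, its distribution is $\mathcal N(\mu_{dk},\Sigma_{dy})$.
\end{assumption}

Let $\tau^2=\max_j(\sigma_j^2+\max_k\mu_{k,j}^2)$, where $\sigma_j^2$ and $\mu_{k,j}$ are the within-class variance and the class means of the $j$th of the $p$ measurements.

For a positive probability vector $q$ with partial sums $Q_r=q_1+\dots+q_r$, define the scores
\[
h_r(k,q)=\Big(\frac{q_{r+1}}{Q_rQ_{r+1}}\Big)^{1/2}1\{k\le r\}-\Big(\frac{Q_r}{q_{r+1}Q_{r+1}}\Big)^{1/2}1\{k=r+1\},\qquad r=1,\dots,m.
\]
Under $q$, each score has mean zero and variance one, and it is constant on the support of every earlier score. The scores are therefore orthonormal. The JACA response $\tY\in\R^{n\times m}$ has entries $h_r(y_i,\hpi)$, and we set $\tY=0$ if a class is empty. Its population counterpart $u\in\R^m$ has entries $h_r(y,\pi)$. Thus
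\begin{equation}\label{eq:orth}
\tY^\top\tY\preceq nI,\qquad \E(uu^\top)=I.
\end{equation}

\subsection{Joint association and classification analysis}

Fix $\alpha\in(0,1]$ and let $\beta=(1-\alpha)/(D-1)$. For $W\in\R^{p\times m}$ and $\lambda_d>0$, let $\Omega_d(W)=\lambda_d\|W_d\|_{1,2}$ and $\Omega=\sum_d\Omega_d$. The JACA estimator $\hW$ is any minimizer of
\begin{equation}\label{eq:jaca}
\frac{\alpha}{2nD}\sum_d\|\tY-X_dW_d\|_F^2+\frac{\beta}{2nD}\sum_{d<l}\|X_dW_d-X_lW_l\|_F^2+\Omega(W).
\end{equation}
Up to a constant, this criterion equals $\|W\|_{\hG}^2/2-\langle\hD,W\rangle+\Omega(W)$, where
\[
(\hG W)_d=\frac1{nD}X_d^\top\Big(X_dW_d-\beta\sum_{l\ne d}X_lW_l\Big),\qquad \hD_d=\frac{\alpha}{nD}X_d^\top\tY .
\]
The population versions are $G=\E\hG$ and $\tD_d=(\alpha/D)\E(x_du^\top)$. These are the matrices with the same names in \citet{ZG}.

Let $\hS_d=X_d^\top X_d/n$. Applying $0\le\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ to the second sum in \eqref{eq:jaca} gives
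\begin{equation}\label{eq:blocks}
\frac\alpha D\sum_d\|A_d\|_{\hS_d}^2\le\|A\|_{\hG}^2\le\frac2D\sum_d\|A_d\|_{\hS_d}^2\qquad\text{for all }A.
\end{equation}
By taking expectations, \eqref{eq:blocks} also holds with $G$ and $\Sigma_d$ in place of $\hG$ and $\hS_d$. In particular, $G$ is invertible.

\section{Estimation consistency}\label{sec:theory}

The target of estimation is $W^*=G^{-1}\tD$. We begin with the maximum principle, which applies to both $W^*$ and $\hW$.

\begin{lemma}\label{l:max}
For every view $d$:
\begin{enumerate}
\item[(a)] $\E(x_d^\top W_d^*v)^2\le\|v\|_2^2$ for all $v\in\R^m$;
\item[(b)] $\Omega_d(\hW)\le m/D$.
\end{enumerate}
\end{lemma}

The error bounds use the following conditions. Assumptions~\ref{a:prior} and~\ref{a:dim} are needed only for the asymptotic statement.

\begin{assumption}\label{a:sparse}
The rows of $W^*$ vanish outside a nonempty set $S$, which has $s_d$ elements in view $d$.
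\end{assumption}

\begin{assumption}\label{a:prior}
There is a constant $c_0>0$ with $\pi_{\min}\ge c_0/K$.
\end{assumption}

\begin{assumption}\label{a:dim}
There is a constant $c_1$ with $\log(D\max_dp_d)\le c_1\log(\min_dp_d)$.
\end{assumption}

\begin{defin}
The weighted cone is $\mathcal C=\{A\in\R^{p\times m}:\Omega(A_{S^c})\le3\Omega(A_S)\}$. The matrix $G^{1/2}$ satisfies $\mathrm{RE}(S,\lambda)$ with parameter $\gamma>0$ if $\|A\|_G^2\ge\gamma\|A\|_F^2$ on $\mathcal C$.
\end{defin}

\begin{thm}\label{t:finite}
Let Assumptions~\ref{a:normal} and~\ref{a:sparse} hold, and let $G^{1/2}$ satisfy $\mathrm{RE}(S,\lambda)$ with parameter $\gamma$. If $\eta\in(0,1)$ and
\begin{equation}\label{eq:lambda}
\lambda_d\ge\frac{480\,\tau}{D}\sqrt{\frac{\log(5DKp/\eta)}{n\pi_{\min}}},\qquad d=1,\dots,D,
\end{equation}
then, with probability at least $1-\eta$,
\[
\|\hW-W^*\|_F\le\frac{17}{\alpha\gamma}\Big(\sum_d\lambda_d^2s_d\Big)^{1/2}.
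\]
\end{thm}

In the next theorem $\alpha$ is fixed, while the dimensions, the number of classes, the distribution and $\gamma$ may all change with $n$.

\begin{thm}\label{t:rate}
Let Assumptions~\ref{a:normal}--\ref{a:dim} hold, let $\omega\ge\tau$, and set
\[
\lambda_d=C\omega D^{-1}\sqrt{(K-1)\log[(K-1)p_d]/n},
\]
where the constant $C$ is large enough in terms of $c_0$ and $c_1$. If $G^{1/2}$ satisfies $\mathrm{RE}(S,\lambda)$ with parameter $\gamma$, then
\[
\|\hW-W^*\|_F=O_p\Bigg(\frac{\omega}{D\gamma}\sqrt{\frac{K-1}{n}\sum_ds_d\log[(K-1)p_d]}\Bigg).
\]
\end{thm}

Theorem~3 of \citet{ZG} is the case $\omega=\max(\tau,\tau^2\delta g)$, where $\delta=\|\tD\|_{\infty,2}$ and $g=\max_j(G^{-1})_{jj}$. Its hypotheses $s_d^2\log[(K-1)p_d]=o(n)$ and $\log p_d=o(n)$ are not needed.

\begin{remark}
Our conditions follow from theirs. Assumption~\ref{a:normal} is their normal model, with the invertibility implicit in their use of $\Sigma_d^{-1}$. Assumption~\ref{a:sparse} is part of their Assumption~2, and $S$ is nonempty because they take the class means to be distinct. With the number of views fixed, as in their paper, Assumption~\ref{a:dim} is part of their Assumption~5.

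Their Assumption~3 bounds the class probabilities from below. A constant lower bound implies Assumption~\ref{a:prior}. When $K$ grows the bound cannot be constant, and \citet[Section~4.1]{G} explains the same assumption as requiring probabilities of the same order. This too implies Assumption~\ref{a:prior}.

Finally, their statement prints $G^{-1/2}$ in the restricted eigenvalue condition. This is a misprint for $G^{1/2}$, the matrix in their Lemma~5, on which their proof relies.
\end{remark}

\begin{remark}\label{r:gap}
Lemma~\ref{l:max}(a) takes the place of their Lemma~3. For $\alpha=1$, that lemma asserts that $x_d^\top W_d^*$ is sub-gaussian with parameter $2\tau\delta g$. Its proof treats the entrywise maximum norm as submultiplicative, and the assertion can fail. Take two equally likely classes with identity within-class covariance and means $\pm\mu$ in each view, where $\mu$ has $s$ nonzero entries, all equal to $s^{-1/2}$. Then $W_d^*=\mu/2$ and $x_d^\top W_d^*$ has variance $1/2$, whereas $2\tau\delta g\le(8/s)^{1/2}$ tends to zero as $s$ grows. Theorem~\ref{t:rate} shows that their final bound is nevertheless correct.
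\end{remark}

\section{Discussion}\label{sec:disc}

The proof uses the fact that the response in JACA consists of normalized scores. This normalization caps the penalty of the estimator. The gap between the sample and population quadratic forms can then be absorbed by the penalty, even when the sample has no positive restricted eigenvalue. We have not optimized the constants. If the classes are so unbalanced that $K\pi_{\min}\to0$, Theorem~\ref{t:finite} still applies, with $1/\pi_{\min}$ in the role of $K-1$. Like the original theorem, our results concern criterion~\eqref{eq:jaca}, and do not cover its semi-supervised or elastic net variants.

\appendix

\section{Proofs of the main results}\label{sec:proofs}

Throughout, let
\[
H=\hW-W^*,\qquad \Xi=\hD-\hG W^*,\qquad \Lambda=\Big(\sum_d\lambda_d^2s_d\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\Omega(A_S)\le\Lambda\|A\|_F$ for every $A$. Note also that $A\in\mathcal C$ exactly when $\Omega(A)\le4\Omega(A_S)$.

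\begin{proof}[Proof of Lemma~\ref{l:max}]
Suppose that elements $z_0,\dots,z_D$ of an inner product space and numbers $b_d\ge0$ satisfy
\begin{equation}\label{eq:max}
\|z_d\|^2+b_d=\Big\langle z_d,\ \alpha z_0+\beta\sum_{l\ne d}z_l\Big\rangle,\qquad d=1,\dots,D.
\end{equation}
With $M=\max_{d\ge1}\|z_d\|$, the right side is at most $\alpha M\|z_0\|+(1-\alpha)M^2$. Choosing $d$ to attain the maximum gives $M\le\|z_0\|$. Hence $\|z_d\|^2+b_d\le\|z_0\|^2$ for all $d$.

For (a), multiply block $d$ of $GW^*v=\tD v$ by $(W_d^*v)^\top$. This gives \eqref{eq:max} in $L^2$ with $z_0=u^\top v$, $z_d=x_d^\top W_d^*v$ and $b_d=0$. For (b), replace $\hW_d$ by $t\hW_d$ in \eqref{eq:jaca}. The derivative at $t=1$ vanishes, which gives \eqref{eq:max} with $z_0=\tY$, $z_d=X_d\hW_d$ and $b_d=nD\,\Omega_d(\hW)$. Both claims now follow from \eqref{eq:orth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
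Put $L=\log(5DKp/\eta)$ and $\eps=12\{L/(n\pi_{\min})\}^{1/2}$, so that \eqref{eq:lambda} reads $\lambda_d\ge40\tau\eps/D$.

Suppose first that $\eps\le1/2$. Then $n\pi_{\min}\ge576L$, and so $n\ge1152\log(2p)$. The conclusions of Lemmas~\ref{l:grad} and~\ref{l:cov} both hold outside an event of probability at most $(4DKp+3K)e^{-L}\le\eta$.

\emph{Step 1: the basic inequality.} By optimality, $\Xi-\hG H$ is a subgradient of $\Omega$ at $\hW$. Hence $\|H\|_{\hG}^2\le\langle\Xi,H\rangle+\Omega(W^*)-\Omega(\hW)$. Since $W^*$ is supported on $S$, the triangle inequality gives $\Omega(W^*)-\Omega(\hW)\le2\Omega(H_S)-\Omega(H)$. Therefore
\begin{equation}\label{eq:basic}
T:=\|H\|_{\hG}^2+\tfrac12\Omega(H)\le2\Omega(H_S)+\langle\Xi,H\rangle-\tfrac12\Omega(H).
\end{equation}
By Lemma~\ref{l:grad}, $\langle\Xi,H\rangle\le\Omega(H)/2$. Thus $T\le2\Omega(H_S)\le2\Lambda\|H\|_F$, and $H\in\mathcal C$.

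\emph{Step 2: passing to the population norm.} The matrix with block $W_d^*$ and zeros elsewhere lies in $\mathcal C$. By Lemma~\ref{l:max}(a), $\gamma\|W_d^*\|_F^2\le\|W_d^*\|_{\Sigma_d}^2/D\le m/D$. By Lemma~\ref{l:max}(b), $\Omega_d(H)\le m/D+\Omega_d(W^*)$. Since $0\le x\le a+b$ implies $x^2\le2ax+b^2$,
\[
\frac Dm\,\Omega_d(H)^2\le2\Omega_d(H)+\frac Dm\lambda_d^2s_d\|W_d^*\|_F^2\le2\Omega_d(H)+\frac{\lambda_d^2s_d}{\gamma}.
\]
The number $\kappa$ in Lemma~\ref{l:cov} satisfies $2m\kappa\le D^2\lambda_d^2$, by \eqref{eq:lambda}. That lemma, \eqref{eq:blocks} and the last display give
\begin{equation}\label{eq:pop}
\|H\|_G^2\le\frac2D\sum_d\|H_d\|_{\Sigma_d}^2
\le\frac8\alpha\|H\|_{\hG}^2+\frac Dm\sum_d\Omega_d(H)^2
\le\frac8\alpha T+\frac{\Lambda^2}{\gamma}.
\end{equation}
Combining the two steps, $\gamma\|H\|_F^2\le16\Lambda\|H\|_F/\alpha+\Lambda^2/\gamma$. Hence $\|H\|_F\le17\Lambda/(\alpha\gamma)$.

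If instead $\eps>1/2$, the penalty is large enough to force $\hW=0$. Indeed, condition on the labels and apply Lemma~\ref{l:tail} with $t=4\eps^2$, taking $\xi=\zeta$ to be a data column divided by $\tau$. With probability at least $1-2pe^{-L}\ge1-\eta$, every column has squared norm at most $n\tau^2(1+4\eps^2)\le8n\tau^2\eps^2$. By \eqref{eq:orth}, the rows of $\hD$ and of $\tD$ then have norm at most $3\tau\eps/D<\min_d\lambda_d$. The bound on $\hD$ makes zero the unique minimizer of \eqref{eq:jaca}. The bound on $\tD$ gives $\gamma\|W^*\|_F^2\le\langle\tD,W^*\rangle\le\Omega(W^*)\le\Lambda\|W^*\|_F$. Hence $\|H\|_F\le\Lambda/\gamma$.
\end{proof}

\begin{remark}
If the views are jointly normal given $y$, the factor $1/\alpha$ can be removed. Apply Lemma~\ref{l:cov} to the concatenated data, once for each of the terms $X_dH_d$ and $X_dH_d-X_lH_l$ that make up $\|H\|_{\hG}^2$. The last two bounds on $\|H\|_G^2$ in \eqref{eq:pop} then hold with $4$ in place of $8/\alpha$, and $17/\alpha$ becomes $9$.
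\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
The claim is that $\|H\|_F=O_p(\Lambda/\gamma)$. Take $\eta=1/(Kp)$. By Assumptions~\ref{a:prior} and~\ref{a:dim}, $1/\pi_{\min}\le2m/c_0$, and $\log(5DKp/\eta)$ is at most a constant times $\log(mp_d)$. So \eqref{eq:lambda} holds for large $C$, and Theorem~\ref{t:finite} proves the claim whenever $Kp\to\infty$.

By passing to subsequences, it remains to treat bounded $Kp$. Theorem~\ref{t:finite} covers this case too if $C$ may depend on the confidence level. We show that a fixed $C$ is enough. Now $D$ and $1/\pi_{\min}$ are bounded, so the conclusion of Lemma~\ref{l:cov}, and with it \eqref{eq:pop}, holds with probability tending to one. Replacing each $x_d$ by $\Sigma_d^{-1/2}x_d$ turns $\Xi_d$ into $\Sigma_d^{-1/2}\Xi_d$ and makes $\tau^2\le1/\pi_{\min}$. Lemma~\ref{l:grad} for these data gives $\|\Sigma_d^{-1/2}\Xi_d\|_F=O_p(n^{-1/2})$. By \eqref{eq:blocks}, it follows that $\langle\Xi,H\rangle\le\nu\|H\|_G$ with $\nu=O_p(n^{-1/2})$. Writing $\lambda_{\min}=\min_d\lambda_d$, we obtain from \eqref{eq:basic}
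\begin{align*}
H\in\mathcal C:&\quad T\le(2\Lambda\gamma^{-1/2}+\nu)\|H\|_G,&&\|H\|_F\le\gamma^{-1/2}\|H\|_G;\\
H\notin\mathcal C:&\quad T\le\nu\|H\|_G,&&\|H\|_F\le2T/\lambda_{\min}\le(2\nu/\lambda_{\min})\|H\|_G.
\end{align*}
A matrix with a single nonzero entry, in a row of $S$, lies in $\mathcal C$, so $\gamma\le\tau^2$. Hence $\nu/\lambda_{\min}=O_p(\gamma^{-1/2})$. Also $\lambda_{\min}\le\Lambda$. In both cases \eqref{eq:pop} gives $\|H\|_G=O_p(\Lambda\gamma^{-1/2})$, and so $\|H\|_F=O_p(\Lambda/\gamma)$.
\end{proof}

\section{Supporting lemmas}\label{sec:lemmas}

This section uses only Assumption~\ref{a:normal}. Write $\E_*$ for expectation given the labels, and let $\mathcal E_\eps$ be the event that $|\hpi_k-\pi_k|\le\eps\pi_k$ for all $k$. Chernoff's bound states that a binomial variable $B$ satisfies $\pr(|B-\E B|>\eps\E B)\le2\exp(-\eps^2\E B/3)$ for $0<\eps<1$ \citep[Corollary~4.6]{MU}. Hence
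\begin{equation}\label{eq:labels}
\pr(\mathcal E_\eps^c)\le2K\exp(-n\pi_{\min}\eps^2/3).
\end{equation}
The next lemma is a form of Bernstein's inequality, with the standard proof. It does not require joint normality, and zero variances are allowed.

\begin{lemma}\label{l:tail}
Let $(\xi_i,\zeta_i)$, $i=1,\dots,n$, be independent pairs with $\xi_i\sim\mathcal N(a_i,\sigma^2)$ and $\zeta_i\sim\mathcal N(b_i,\varsigma^2)$. If $\E\|\xi\|_2^2\le n$ and $\E\|\zeta\|_2^2\le n$, then for all $t>0$
\[
\pr\big(|\xi^\top\zeta-\E\,\xi^\top\zeta|>nt\big)\le2\exp\{-n\min(t,t^2)/144\}.
\]
\end{lemma}

\begin{proof}
Write $\xi=a+e$ and $\zeta=b+f$. Then $\|a\|_2^2,\|b\|_2^2\le n$ and $\sigma,\varsigma\le1$. The deviation is
\[
V=a^\top f+b^\top e+(e^\top f-\E\,e^\top f).
\]
The first two terms are centered normal variables with variance at most $n$. By the Cauchy--Schwarz inequality, $\E|e_if_i|^k\le(2k-1)!!\le2^{k-1}k!$. For $|\theta|\le1/4$, expanding the exponential gives $\E\exp(\theta e_if_i)\le1+\theta\E(e_if_i)+4\theta^2$. So each of the three terms has moment generating function at most $\exp(4n\theta^2)$. By convexity, $\E\exp(\theta V/3)\le\exp(4n\theta^2)$. Apply Markov's inequality with $\theta=\pm\min(t,1)/24$.
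\end{proof}

\begin{lemma}\label{l:grad}
Let $0<\eps\le1/2$. With probability at least $1-4DKp\exp(-n\pi_{\min}\eps^2/144)$,
\[
\|\Xi\|_{\infty,2}\le20\tau\eps/D.
\]
\end{lemma}

\begin{proof}
Let $x$ be a measurement in view $d$, with data column $\xi\in\R^n$. Put $Z_0=\tY$ and $z_0=u$, and for $l\ge1$ put $Z_l=X_lW_l^*$ and $z_l=W_l^{*\top}x_l$. Since $GW^*=\tD$, the row of $D\Xi$ that corresponds to $x$ is
\begin{equation}\label{eq:row}
\alpha\psi_0-\psi_d+\beta\sum_{l\ne d}\psi_l,\qquad\text{where }\psi_l=n^{-1}Z_l^\top\xi-\E(xz_l).
\end{equation}

Condition on labels in $\mathcal E_\eps$. Then $\E_*\|\xi\|_2^2\le n\tau^2$. By \eqref{eq:orth} and Lemma~\ref{l:max}(a), each column $\zeta$ of each $Z_l$ has $\E_*\|\zeta\|_2^2\le(1+\eps)n$. Apply Lemma~\ref{l:tail} to $\xi/\tau$ and $\zeta/2$ with $t=\eps/\sqrt m$. A union bound gives
\[
\|\psi_l-\E_*\psi_l\|_2\le2\tau\eps\qquad\text{for all measurements $x$ and all }l=0,\dots,D,
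\]
except with probability $2(D+1)pm\exp\{-n\eps^2/(144m)\}$. Since $1/m\ge\pi_{\min}$, adding \eqref{eq:labels} gives at most the stated failure probability.

It remains to bound the conditional means. For $l\ge1$ and a unit vector $v$, Lemma~\ref{l:max}(a) gives
\[
|v^\top\E_*\psi_l|=\Big|\sum_k(\hpi_k-\pi_k)\E(x\,v^\top z_l\mid y=k)\Big|\le\eps\,\E|x\,v^\top z_l|\le\tau\eps .
\]
The $r$th entry of $\E_*\psi_0$ is $\sum_k\E(x\mid y=k)\{\hpi_kh_r(k,\hpi)-\pi_kh_r(k,\pi)\}$. Passing from $q=\pi$ to $q=\hpi$ multiplies every $q_k$ and $Q_r$ by a factor in $[1-\eps,1+\eps]$. It therefore multiplies $q_kh_r(k,q)$ by a factor between $(1-\eps)^{3/2}/(1+\eps)$ and $(1+\eps)^{3/2}/(1-\eps)$, which is within $6\eps$ of one. Since $\sum_k\pi_k|h_r(k,\pi)|\le2\pi_{r+1}^{1/2}$, the entry is at most $12\tau\eps\pi_{r+1}^{1/2}$ in absolute value. Hence $\|\E_*\psi_0\|_2\le12\tau\eps$.

Thus $\|\psi_0\|_2\le14\tau\eps$ and $\|\psi_l\|_2\le3\tau\eps$ for $l\ge1$, so the row \eqref{eq:row} has norm at most $20\tau\eps$.
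\end{proof}

\begin{lemma}\label{l:cov}
Let $n\ge1152\log(2p)$ and $\kappa=(120\tau)^2\log(2p)/n$. With probability at least $1-3K\exp(-n\pi_{\min}/576)$, for all $d$ and all $A\in\R^{p_d\times m}$,
\[
\|A\|_{\Sigma_d}^2\le4\|A\|_{\hS_d}^2+\kappa\|A\|_{1,2}^2 .
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor n/\{1152\log(2p)\}\rfloor\ge1$. In each view, consider the averages $w$ of $N$ signed standard basis vectors, with repetitions allowed. There are at most $(2p)^N\le e^{n/1152}$ of them in all.

Condition on labels in $\mathcal E_{1/2}$, and apply Lemma~\ref{l:tail} with $t=1/2$ and $\xi=\zeta$ proportional to $X_dw$. Except with probability $2e^{-n/1152}$, every $\|X_dw\|_2^2$ lies between $1/2$ and $3/2$ times its conditional mean. Adding \eqref{eq:labels} gives at most the stated failure probability. The conditional mean is at least $n\|w\|_{\Sigma_d}^2/2$, and it is at most $n\tau^2$ when $w$ is a basis vector. Thus
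\[
\|w\|_{\Sigma_d}^2\le4\|w\|_{\hS_d}^2\ \text{ for all these }w,\qquad \max_j(\hS_d)_{jj}\le3\tau^2/2 .
\]

Now fix the data, and let $\|a\|_1=1$. Draw $N$ independent vectors, each equal to $\mathrm{sign}(a_j)$ times the $j$th basis vector with probability $|a_j|$. Their average $w$ has mean $a$ and covariance at most $\mathrm{diag}(|a_j|)/N$. Averaging over these draws,
\[
\|a\|_{\Sigma_d}^2\le\E_w\|w\|_{\Sigma_d}^2\le4\E_w\|w\|_{\hS_d}^2\le4\|a\|_{\hS_d}^2+6\tau^2/N\le4\|a\|_{\hS_d}^2+\kappa .
\]
Rescale this inequality for each column $a^{(r)}$ of $A$ and sum over $r$. The triangle inequality in $\R^m$ gives $\sum_r\|a^{(r)}\|_1^2\le\|A\|_{1,2}^2$, which completes the proof.
\end{proof}

\end{document}
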